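\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\def\B{{\mathcal{B}}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}\medskip}
\DeclareMathOperator{\diag}{diag}

\title{Every Gaussian in Dimension $M\geq 3$ Has a Linear-Model Factorization on Which Belief Propagation Diverges at Rate $\Omega(M/\log M)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian distribution is the posterior of many different linear Gaussian models. Each model gives its own version of Gaussian belief propagation (GBP), whose message means converge when a matrix $Q$ has spectral radius below one. Du, Ma, Wu, Kar and Moura used this freedom to obtain convergence beyond walk-summability. We study how much the distribution itself constrains $\rho(Q)$, for models with scalar observations, independent priors and noises, and unrestricted sparsity. We prove three results. First, every nondegenerate Gaussian in dimension $M\geq 3$ has a factorization with $\rho(Q)>1$ and another with $\rho(Q)$ arbitrarily small. Second, every such Gaussian has a factorization with $M$ observations and $\rho(Q)\geq cM/\log M$, where $c>0$ is an absolute constant. For an independent posterior, this happens with an orthogonal observation matrix. Third, the order $M/\log M$ is optimal: if the information matrix has bounded condition number, then $\rho(Q)=O(M/\log M)$ for every factorization, with any number of observations.
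\end{abstract}

\section{Introduction}

Consider a Gaussian distribution on $\mathbb R^M$,
$$
q(x)\propto\exp\Big\{-\frac12x^TJx+h^Tx\Big\},
$$
with information matrix $J\succ0$. Suppose that
\begin{equation}\label{fact}
J=A^TR^{-1}A+W^{-1},
\end{equation}
where $R$ and $W$ are positive diagonal matrices, and that $h=A^TR^{-1}y$. Then $q$ is the posterior in the linear Gaussian model $y=Ax+z$ with $x\sim\mathcal N(0,W)$ and $z\sim\mathcal N(0,R)$. Gaussian belief propagation (GBP) can be run on the factor graph of this model, which has one factor per observation.

Du, Ma, Wu, Kar and Moura \cite{Du} analyzed this algorithm. They showed that the message inverse variances always converge, and that the message means converge from every initial value exactly when $\rho(Q)<1$, where $Q$ is the matrix of the limiting mean update. They also gave a matrix $J$ that violates the walk-summability condition of \cite{MJW} and has a factorization (\ref{fact}) on which GBP converges. In \cite[Section 5]{DuJMLR} they showed, using \cite{MVR}, that every walk-summable $J$ has a convergent factorization.

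The classical conditions, diagonal dominance \cite{WF} and walk-summability, can be read from $J$. The condition $\rho(Q)<1$ involves a chosen factorization and the fixed point of a nonlinear recursion. One would like to replace it by a condition on $J$, or at least to bound $\rho(Q)$ by a constant when $J$ is well behaved. The following example shows the difficulty. Let
\begin{equation}\label{example}
A=\frac1{37}\begin{bmatrix}28&21&-12\\-12&28&21\\21&-12&28\end{bmatrix},\qquad R=I,\qquad W=\omega^{-1}I .
\end{equation}
This $A$ is orthogonal, so $J=(1+\omega)I$ and the unknowns are independent given the data. Yet Proposition \ref{jacobi} below gives $\rho(Q)\to\sqrt{837}/28>1$ as $\omega\to0$.

Individual divergent models are known. Recent examples include a vector model with numerically computed $\rho(Q)>1$ \cite{Cheng}, and a Gaussian Markov random field whose variances converge while its means diverge under every damping \cite[Section 8.7]{Wat}. Li and Wu give convergence conditions for general pairwise factorizations \cite{LW1} and for high-order factorizations \cite{LW2}. For approximate message passing with Gaussian priors and scalar step sizes, convergence is guaranteed by a condition on the damping and the singular values of $A$ \cite{RSFS}. We know of no earlier result that fixes the distribution and determines how large $\rho(Q)$ can be over all factorizations (\ref{fact}).

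In this paper, we denote that supremum by $\rho^*(J)$. We first prove that $\rho^*(J)>1$ for every $J\succ0$ with $M\geq3$, while the corresponding infimum is zero. Hence, in these dimensions, no $J$ guarantees convergence for all of its factorizations, and no $J$ rules convergence out. Our main result is
\begin{equation}\label{main}
\frac{cM}{\log M}\ \leq\ \inf_{J\succ0}\rho^*(J)\ \leq\ (12+o(1))\frac{M}{\log M},
\end{equation}
with an absolute constant $c>0$. More precisely, $\rho^*(J)=\Theta(M/\log M)$ for every $J$ of bounded condition number. For comparison, $\rho(Q)\leq(1+o(1))M$ for all models. So even an independent posterior improves the worst case by only a logarithmic factor. Our constructions use one observation per agent and a weak prior. They do not preserve the sparsity of $J$, and the constant $c$ that they give is very small.

\section{GBP on the Linear Gaussian Factorizations of a Distribution}

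\begin{definition}
A factorization of $J\succ0$ is a triple $(A,R,W)$ satisfying (\ref{fact}), where $A$ is real with $M$ columns and any number of rows, and $R,W$ are positive diagonal. It is square if $A$ has $M$ rows.
\end{definition}

In a square factorization, agent $n$ holds $x_n$ and $y_n$, as in \cite{Du}. The factor graph joins factor $f_n$ to variable $i$ when $A_{ni}\neq0$, and $\B(u)$ is the set of neighbors of a node $u$. The messages have inverse variances and means
\begin{align}
J^{(\ell)}_{j\to f_n}&=W_j^{-1}+\sum_{f_k\in\B(j)\setminus f_n}J^{(\ell-1)}_{f_k\to j},&
v^{(\ell)}_{j\to f_n}&=\frac1{J^{(\ell)}_{j\to f_n}}\sum_{f_k\in\B(j)\setminus f_n}J^{(\ell-1)}_{f_k\to j}v^{(\ell-1)}_{f_k\to j},\label{v2f}\\
J^{(\ell)}_{f_n\to i}&=A_{ni}^2\Big[R_n+\sum_{j\in\B(f_n)\setminus i}\frac{A_{nj}^2}{J^{(\ell)}_{j\to f_n}}\Big]^{-1},&
v^{(\ell)}_{f_n\to i}&=\frac1{A_{ni}}\Big(y_n-\sum_{j\in\B(f_n)\setminus i}A_{nj}v^{(\ell)}_{j\to f_n}\Big).\label{f2v}
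\end{align}
From any nonnegative initial values, the inverse variances converge to a unique positive fixed point \cite[Theorem 1]{Du}, which we mark with an asterisk. At this fixed point the variable-to-factor means obey $v^{(\ell)}=-Qv^{(\ell-1)}+\text{const}$. We call a factorization \emph{convergent} if $\rho(Q)<1$ and \emph{divergent} if $\rho(Q)>1$. In the second case, these means grow at the geometric rate $\rho(Q)$ from all initial values outside a proper affine subspace.

Rescaling an observation or an unknown changes $Q$ by a diagonal similarity. We therefore take $R=I$, and we may give $J$ unit diagonal. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, $\circ$ is the entrywise product, and logarithms are natural.

It helps to treat the two kinds of node alike. Put
$$
w_i=W_i^{-1},\qquad w_{f_n}=1,\qquad g_{i\to f_n}=1/J^*_{i\to f_n},\qquad g_{f_n\to i}=J^*_{f_n\to i}/A_{ni}^2 ,
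$$
and write $A_e$ for the coefficient on an edge $e$. The fixed-point equations become
\begin{equation}\label{cavity}
1/g_{u\to v}=w_u+\sum_{v'\in\B(u)\setminus v}A_{uv'}^2\,g_{v'\to u}.
\end{equation}
For each node $u$ and each edge $e=uv$, define
$$
p_u=w_u+\sum_{v'\in\B(u)}A_{uv'}^2g_{v'\to u},\qquad
t_e=A_e\sqrt{g_{u\to v}g_{v\to u}},\qquad
\xi_e=\frac{t_e^2}{1+t_e^2},\qquad
S_e=\frac{A_e}{\sqrt{p_up_v}},
$$
and $s_u=1-\sum_{e\ni u}\xi_e$. We regard $\xi$ and $S$ as matrices of the same shape as $A$, zero where $A$ is zero. Finally, let
$$
F_A(\xi)=\sum_{n,i}\Big[\xi_{ni}\log\frac{A_{ni}^2}{\xi_{ni}}+(1-\xi_{ni})\log(1-\xi_{ni})\Big].
$$
A term with $\xi_{ni}=0$ is zero, and a term with $\xi_{ni}>0=A_{ni}$ is $-\infty$.

Equation (\ref{cavity}) is also the belief propagation equation for weighted matchings, and the first and third properties below are known in that setting \cite{Von,Lel}. The second is an instance of the relation between belief propagation and non-backtracking matrices \cite{WFu}.

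\begin{proposition}\label{basic}
Every factorization has the following properties.
\end{proposition}

\noindent P \ref{basic}.1: $s_u=w_u/p_u>0$, $S_e=t_e(1-\xi_e)$ and $S_e^2=\xi_e(1-\xi_e)$. In particular, $\sum_e\xi_e\leq M$.

\smallskip
\noindent P \ref{basic}.2: $\rho(Q)=\rho(B)^2$, where $(B\psi)_{u\to v}=t_{uv}\sum_{v'\in\B(u)\setminus v}\psi_{v'\to u}$.

\smallskip
\noindent P \ref{basic}.3: $\xi$ maximizes $F_A(\xi)+\sum_us_u\log(w_u/s_u)$ among nonnegative edge weights with all $s_u\geq0$.

\medskip
\noindent Proof: By (\ref{cavity}), $p_ug_{u\to v}=1+t_e^2$. Hence $\xi_e=A_e^2g_{v\to u}/p_u$ and $A_e=t_e\sqrt{p_up_v}/(1+t_e^2)$, which gives P \ref{basic}.1.

For P \ref{basic}.2, set $y=0$, $\psi_{i\to f_n}=A_{ni}v_{i\to f_n}/\sqrt{p_{f_n}}$ and $\psi_{f_n\to i}=J^*_{f_n\to i}v_{f_n\to i}/\sqrt{p_i}$. In these coordinates the mean update is $B$ at the variables and $-B$ at the factors. So $Q$ is similar to one of the two diagonal blocks of $B^2$, and these blocks have the same nonzero eigenvalues.

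For P \ref{basic}.3 we use Vontobel's theorem \cite{Von} that $\sum_k[-\xi_k\log\xi_k+(1-\xi_k)\log(1-\xi_k)]$ is concave on the probability simplex. Apply it to $(s_u,(\xi_e)_{e\ni u})$ and add the binary entropy of $s_u$. This shows that
$$
\sum_{e\ni u}\big[-\xi_e\log\xi_e+(1-\xi_e)\log(1-\xi_e)\big]-2s_u\log s_u
$$
is concave. The objective is half the sum of these functions over $u$, plus an affine function. Its derivative in $\xi_e$ is $\log[A_e^2s_us_v/(w_uw_v\xi_e(1-\xi_e))]$, which vanishes by P \ref{basic}.1. \QEDA

\section{Spectral Radius Analysis}

All our examples start from a square matrix $A$ with $A^TA=J$. For small $\omega>0$, the triple
\begin{equation}\label{weak}
A_\omega=A(I-\omega J^{-1})^{1/2},\qquad R=I,\qquad W=\omega^{-1}I
\end{equation}
is an exact factorization of $J$, and $A_\omega\to A$ as $\omega\to0$. Since $A_\omega$ is invertible, every potential vector is produced by some $y$.

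\subsection{Convergent and Divergent Factorizations}

We first identify a regime in which GBP reduces to the Jacobi iterations for $A$ and $A^T$. In this regime $\xi$ concentrates on a single matching, a phenomenon known for the Bethe permanent \cite{WC,Von}.

\begin{proposition}\label{jacobi}
Let $A$ be square with nonzero diagonal entries. Put $N=I-\diag(A)^{-1}A$, and suppose that $\rho(N\circ N)<1$. If $A_\omega\to A$, $R=I$ and $W=\omega^{-1}I$, then as $\omega\to0$ the eigenvalues of $-Q$ tend to those of $N$, each taken twice, up to additional zeros. In particular, $\rho(Q)\to\rho(N)$.
\end{proposition}

\noindent Proof: We drop the subscript $\omega$. Put $c_j=J^*_{j\to f_j}$ and $\nu_n=1/J^*_{f_n\to n}$. For $j\neq n$, (\ref{v2f}) and (\ref{f2v}) give $J^*_{f_n\to j}\leq N_{nj}^2c_n$ and $J^*_{j\to f_n}\geq1/\nu_j$. Therefore
$$
c_j\leq\omega+\sum_nN_{nj}^2c_n,\qquad \nu_n\leq A_{nn}^{-2}+\sum_jN_{nj}^2\nu_j .
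$$
The matrix $(I-N\circ N)^{-1}$ is nonnegative and bounded for small $\omega$, so $c_j=O(\omega)$ and $\nu_n=O(1)$. For $j\neq n$ it follows that
$$
J^*_{j\to f_n}=\nu_j^{-1}(1+O(\omega)),\qquad g_{f_n\to j}=c_nA_{nn}^{-2}(1+O(\omega)).
$$
Describe the factor-to-variable means by $u_n=v_{f_n\to n}$ and $z_{nj}=\omega^{-1/2}J^*_{f_n\to j}v_{f_n\to j}$ for $j\neq n$. Absent edges are given zero rows. With $y=0$, one iteration is
$$
u_n\leftarrow\sum_jN_{nj}u_j,\qquad z_{nj}\leftarrow N_{nj}\sum_{k\neq n}z_{kn},
$$
up to a linear map of norm $O(\sqrt\omega)$. The second map is a product of two maps whose product in the other order is $N^T$. For the same reason, the whole iteration has the same nonzero eigenvalues as $-Q$. The claim follows from the continuity of eigenvalues. \QEDA

In (\ref{example}), $N$ is circulant with first row $(0,-3/4,3/7)$. Thus $\rho(N\circ N)=585/784$ and $\rho(N)^2=837/784$, as claimed.

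A second example is the $7\times7$ reflection $A=I-\frac27\mathbf 1\mathbf 1^T$. Here $\rho(N\circ N)=24/25$ and $N$ has the eigenvalue $12/5$. For small $\omega$, the matrix $-Q$ has an eigenvalue with real part above one. So does the damped update $(1-\alpha)I-\alpha Q$ for every $\alpha\in(0,1]$. Thus no damping of this form restores convergence, although the posterior is independent.

\begin{theorem}\label{both}
Let $M\geq3$, $J\succ0$ and $\delta>0$. Then $J$ has a square factorization with $\rho(Q)<\delta$ and a square factorization with $\rho(Q)>1$.
\end{theorem}

\noindent Proof: Write $J=U^TU$ with $U$ upper triangular. For $A=U$, both $N$ and $N\circ N$ are nilpotent, and Proposition \ref{jacobi} gives the first claim.

For the second claim we rotate the first three rows of $U$. Then $N$ and $N\circ N$ are block triangular with nilpotent trailing blocks, so it suffices to treat $M=3$. Put $c_{ij}=N_{ij}N_{ji}$, $e_+=N_{12}N_{23}N_{31}$ and $e_-=N_{13}N_{32}N_{21}$. The characteristic polynomial of $N$ is $\lambda^3-(c_{12}+c_{13}+c_{23})\lambda-(e_++e_-)$. That of $N\circ N$ is obtained by squaring each of these five numbers. It is enough to arrange that
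\begin{equation}\label{goal}
c_{12}^2+c_{13}^2+c_{23}^2+e_+^2+e_-^2<1,\qquad c_{12}+c_{13}+c_{23}<-1 .
\end{equation}
The first inequality gives $\rho(N\circ N)<1$. Under the second, $N$ has one real eigenvalue $\lambda_0$ and a conjugate pair of squared modulus $\lambda_0^2-(c_{12}+c_{13}+c_{23})>1$.

Rotate rows 1 and 2 by an angle $\theta$, and write the result as $\left[\begin{smallmatrix}C&z\\0&U_{33}\end{smallmatrix}\right]$. The permanent $C_{11}C_{22}+C_{12}C_{21}$ is a linear combination of $\cos2\theta$ and $\sin2\theta$ that is nonzero at $\theta=0$. It therefore has a simple zero $\theta_0$. There $C_{11}C_{22}=\frac12\det C\neq0$, and $1+c_{12}$ changes sign.

Next, rotate by a small angle $\epsilon>0$ in the plane spanned by the third coordinate vector and a unit vector $(a,0)$, $a\in\mathbb R^2$. The first two entries of row 3 become $-(\sin\epsilon)\,a^TC$. We choose $a$ and a number $\tau>0$ as follows, with $C$ and $z$ evaluated at $\theta_0$.
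\begin{itemize}
\item If $z\neq0$, choose $a$ so that $\beta=a^TC\diag(C)^{-1}z/U_{33}>0$, and put $\tau=\beta\epsilon$.
\item If $z=0$, then $z=0$ for all $\theta$. Choose $a=(1,0)^T$ and put $\tau=\epsilon^2$. In this case $c_{13}=-\tan^2\epsilon$, $c_{23}=e_+=0$ and $e_-=O(\epsilon^2)$.
\end{itemize}
In both cases, as $(\theta,\epsilon)\to(\theta_0,0)$, we have $c_{13}+c_{23}=-\tau(1+o(1))$, and each of $c_{13},c_{23},e_\pm$ is $O(\tau)$. By the sign change and continuity, there are angles $\theta(\epsilon)\to\theta_0$ for which $c_{12}=-1+\tau/2$. The two sums in (\ref{goal}) are then $1-\tau+O(\tau^2)$ and $-1-\tau/2+o(\tau)$. So (\ref{goal}) holds for small $\epsilon$, and Proposition \ref{jacobi} applies. \QEDA

The assumption $M\geq3$ is needed. For $M\leq2$, every observation involves at most two unknowns, and such models are convergent \cite{MVR}, \cite[Section 5]{DuJMLR}.

\subsection{Reduction to a Singular Value}

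The matrix $Q$ is not symmetric, and the weights $t_e$ can be arbitrarily large. We show that a large spectral radius is nevertheless determined by $\|S\|$, up to a constant factor.

Call an edge \emph{heavy} if $\xi_e>1/2$ and \emph{light} otherwise. By P \ref{basic}.1, the heavy edges form a matching. Put $\varepsilon_u=1-\xi_e$ if $u$ lies on a heavy edge $e$, and $\varepsilon_u=1$ otherwise. The light edges at $u$ have total weight at most $\varepsilon_u$. Dividing this weight by $\varepsilon_u$ gives at most $2\sum_{e\ni u}\xi_e$ in either case. Hence
\begin{equation}\label{lightsum}
\sum_{e=uv\text{ light}}\frac{\xi_e}{\sqrt{\varepsilon_u\varepsilon_v}}
\leq\frac12\sum_u\frac1{\varepsilon_u}\sum_{e\ni u\text{ light}}\xi_e\leq 2M .
\end{equation}

\begin{proposition}\label{proxy}
Every factorization satisfies $\sqrt{\rho(Q)}\leq\|S\|+5M^{1/3}$. If $\|S\|\geq11M^{2/5}$, then also $\sqrt{\rho(Q)}\geq\|S\|/3$.
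\end{proposition}

\noindent Proof: Let $T$ and $T_h$ be the symmetric matrices, indexed by nodes, with entries $t_e$ on the light and on the heavy edges, respectively. On light edges $t_e^2\leq2\xi_e\leq1$. Put $\tau=\|T\|$. By P \ref{basic}.1, the entries of $T$ and $\left[\begin{smallmatrix}0&S^T\\S&0\end{smallmatrix}\right]$ differ by at most $\xi_e$ on each edge. Therefore $|\tau-\|S\||\leq1$.

We eliminate the light edges as in the Ihara--Bass formula (see \cite{WFu}) and treat the heavy edges separately. Let $|\lambda|\geq2$. Given $\psi$, let $\sigma_u$ be its sum over all edges entering $u$, and $\iota_u$ its sum over the light ones. The equation $B\psi=\lambda\psi$ is equivalent to
$$
\psi_{u\to v}=\frac{t_e(\lambda\sigma_u-t_e\sigma_v)}{\lambda^2-t_e^2}\quad(e=uv\text{ light}),\qquad
\psi_{u\to v}=\frac{t_e\iota_u}{\lambda}\quad(e=uv\text{ heavy}).
$$
Summing gives $\lambda\iota=(T+E)\sigma$ and $\sigma=(I+T_h/\lambda)\iota$. Here $E_{uv}=t_e^3/(\lambda^2-t_e^2)$ on light edges, $E_{uu}=-\sum_{e\ni u\text{ light}}\lambda t_e^2/(\lambda^2-t_e^2)$, and the other entries of $E$ vanish. Conversely, these formulas recover $\psi$ from $\sigma$. So $\lambda$ is an eigenvalue of $B$ exactly when $\lambda I-(I+T_h/\lambda)(T+E)$ is singular.

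Let $D=\diag(\varepsilon_u^{1/4})$ and $\widehat T=D^{-1}TD^{-1}$. Then $\|D\|\leq1$ and $\|DT_hD\|\leq1$, and (\ref{lightsum}) gives $\|\widehat T\|_F^2\leq8M$. Row $u$ of the symmetric matrix $E$ has absolute sum at most $4\varepsilon_u/|\lambda|$. Schur's test with the vector $(\sqrt{\varepsilon_u})$ then gives $\|D^{-1}ED^{-1}\|\leq\|D^{-2}ED^{-2}\|\leq4/|\lambda|$. Consequently
$$
D(I+T_h/\lambda)(T+E)D^{-1}=DTD^{-1}+\Delta(\lambda),\qquad\|\Delta(\lambda)\|\leq9\sqrt M/|\lambda| .
$$
We also have $(\lambda I-DTD^{-1})^{-1}=\lambda^{-1}[I+D(\lambda I-T)^{-1}D\widehat T]$. Let $d(\lambda)$ be the distance from $\lambda$ to the spectrum of $T$. It follows that
$$
\Phi_\eta(\lambda)=\det\big(I-\lambda^{-1}[DTD^{-1}+\eta\Delta(\lambda)]\big)
$$
is nonzero for all $\eta\in[0,1]$ whenever
\begin{equation}\label{nozero}
9\sqrt M+27M/d(\lambda)<|\lambda|^2 .
\end{equation}
This holds when $|\lambda|\geq\tau+4M^{1/3}$. With P \ref{basic}.2, that proves the upper bound.

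For the lower bound we have $\tau\geq10M^{2/5}$. Since $\|T\|_F^2\leq4M$, at most $16M/\tau^2$ eigenvalues of $T$ have modulus in $[\tau/2,\tau]$, and one of them has modulus $\tau$. So there is $r\in(\tau/2,\tau)$ with $d(\lambda)\geq\tau^3/(64M)$ on the circle $|\lambda|=r$. Inequality (\ref{nozero}) holds on this circle. Each $\Phi_\eta$ is analytic for $|\lambda|\geq r$ and tends to $1$ at infinity. By the argument principle, its number of zeros outside the circle does not depend on $\eta$. The function $\Phi_0$ has a zero of modulus $\tau$, so $\Phi_1$ has a zero outside the circle. Thus $\rho(B)>\tau/2\geq\|S\|/3$. \QEDA

Since $\|S\|_F^2\leq M$, every model has $\rho(Q)\leq(1+o(1))M$. To make $\|S\|$ large, we will force $\xi$ onto a block of $A$ that has nearly rank one.

\begin{proposition}\label{block}
Suppose that $A_{nj}/(\alpha_n\beta_j)\in[1,2]$ on a block $X\times Y$, for some nonzero real numbers $\alpha_n,\beta_j$. If $\xi$ has total weight $m$ on this block, then $\|S\|^2\geq(m-9)/8$.
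\end{proposition}

\noindent Proof: After changing signs of rows and columns, the block $S_{XY}$ lies entrywise between $Z$ and $2Z$ for a positive rank-one matrix $Z$. Hence $\|S\|\geq\|Z\|=\|Z\|_F\geq\|S_{XY}\|_F/2$.

If the block contains heavy edges, let $(n,j)$ be one that minimizes $\varepsilon=1-\xi_{nj}$. Every other heavy edge $(n',j')$ in the block satisfies $S_{nj'}S_{n'j}\geq S_{nj}S_{n'j'}/4\geq\varepsilon/8$. By Cauchy--Schwarz and P \ref{basic}.1, these products sum to at most $\varepsilon$. So the block has at most nine heavy edges. On light edges $S_e^2\geq\xi_e/2$, and therefore $\|S_{XY}\|_F^2\geq(m-9)/2$. \QEDA

\subsection{Lower Bound for Every Distribution}

The variational property P \ref{basic}.3 lets us locate $\xi$ without solving (\ref{cavity}). We need two facts.

\begin{proposition}\label{limit}
(a) Let $A$ be square with $A^TA=J$. As $\omega\to0$ in (\ref{weak}), every limit point of $\xi$ is doubly stochastic and maximizes $F_A$ among doubly stochastic matrices.

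(b) For a probability vector $x$ and a nonnegative vector $y$, the sum $\sum_n[x_n\log(y_n/x_n)+(1-x_n)\log(1-x_n)]$ is at most $\log\sum_ny_n$. If $y_j\geq\sum_{n\neq j}y_n$, it is at most $\log y_j$.
\end{proposition}

\noindent Proof: (a) Let $\xi'$ be doubly stochastic with $F_A(\xi')$ finite. Such a matrix exists because $\det A\neq0$. By P \ref{basic}.3,
$$
F_{A_\omega}(\xi)+\log\omega\sum_is_i-\sum_us_u\log s_u\ \geq\ F_{A_\omega}(\xi')\ \longrightarrow\ F_A(\xi').
$$
The first and third terms on the left are bounded above, so $\sum_is_i\to0$. Since $A$ is square, $\sum_ns_{f_n}=\sum_is_i$. Thus every limit point is doubly stochastic. Now drop the nonpositive second term and use the upper semicontinuity of $F_A(\xi)$ in $(A,\xi)$.

(b) The first bound follows from the log-sum inequality. For the second, apply that inequality to the indices $n\neq j$. The sum is then at most $\log y_j-x_j\log x_j+\sum_{n\neq j}(1-x_n)\log(1-x_n)$. The function $(1-t)\log(1-t)$ is convex and vanishes at $0$, so it is superadditive. Hence the last sum is at most $x_j\log x_j$. \QEDA

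\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that every $J\succ0$ of dimension $M\geq3$ has a square factorization with $\rho(Q)\geq cM/\log M$.
\end{theorem}

The main construction builds about $M/\log M$ chains of about $\log M$ small groups of agents. Shifting a matching along a chain gains a constant in $F_A$ per group, on average. We close the chains through a rank-one block of polynomially small entries. The accumulated gain pays for using those entries, so $\xi$ must put large weight on the block.

\medskip
\noindent Proof: By Theorem \ref{both}, we may assume that $M$ exceeds any fixed constant. We will find a square $A$ with $A^TA=J$ and a block $X\times Y$ with two properties:
\begin{itemize}
\item[(i)] the entries of the block are nonzero and agree with a rank-one matrix up to factors $1+o(1)$;
\item[(ii)] every doubly stochastic maximizer of $F_A$ has weight $\Omega(M/\log M)$ on the block.
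\end{itemize}
Propositions \ref{limit}(a), \ref{block} and \ref{proxy} then prove the theorem for (\ref{weak}), for all sufficiently small $\omega$.

Let $J$ have unit diagonal. Apply Cholesky factorization, always choosing the largest remaining pivot. After relabeling, $J=U^TU$, where $U$ is upper triangular with positive diagonal and columns of norm one. The pivots $d_i=U_{ii}^2$ satisfy
\begin{equation}\label{pivot}
1=d_1\geq d_2\geq\dots\geq d_M,\qquad\sum_{n\geq i}U_{nj}^2\leq d_i\quad\text{for all }i,j .
\end{equation}
We also use an elementary fact. Given at most $M$ vectors $z_j$ in dimension at most $M$, there is a unit vector $q$ with
\begin{equation}\label{generic}
|q^Tz_j|\geq M^{-2}\|z_j\|\quad\text{for all }j .
\end{equation}
Indeed, with positive probability a standard Gaussian vector $g$ has $\|g\|^2\leq2M$ and $|g^Tz_j|\geq\|z_j\|/(2M)$ for all $j$. Put $M'=\lfloor M/2\rfloor$.

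\medskip
\noindent\emph{Case 1: $d_{M'+1}\leq M^{-6}$.} Let $X=\{M'+1,\dots,M\}$, and let $a$ be the indicator vector of $X$, scaled to norm one. By (\ref{pivot}), each column of $U$ has norm at most $M^{-3}$ on $X$. By (\ref{generic}), some unit vector $q$ supported outside $X$ has $|(q^TU)_j|\geq M^{-2}/2$ for all $j$. Put $A=[I-(a-q)(a-q)^T]U$, which is a reflection of $U$. For $n\in X$,
$$
\big|A_{nj}-|X|^{-1/2}(q^TU)_j\big|\leq M^{-3}.
$$
So (i) holds with $Y=\{1,\dots,M\}$. Every doubly stochastic matrix has weight $|X|\geq M/2$ on this block, which gives (ii).

\medskip
\noindent\emph{Case 2: $d_{M'+1}>M^{-6}$.} Fix
$$
\Theta=81,\quad b=600\,\Theta,\quad\gamma=1+(50b)^2,\quad L=\lceil15\gamma\log M\rceil,\quad k=\Big\lfloor\frac{M'}{2L(b+1)}\Big\rfloor .
$$
Note that $k=\Omega(M/\log M)$.

\smallskip
\noindent\emph{Step 1: weights and windows.} The weights $\pi_n=d_n^{-\gamma}$ are nondecreasing, and $1\leq\pi_n\leq M^{6\gamma}$ for $n\leq M'$. With $\pi_0=0$, summation by parts and (\ref{pivot}) give
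$$
\sum_{n\leq j}\pi_nU_{nj}^2\leq\sum_{i\leq j}(\pi_i-\pi_{i-1})d_i
=\pi_jd_j+\sum_{n<j}\pi_n(d_n-d_{n+1})\leq\pi_jd_j+\int_{d_j}^\infty t^{-\gamma}dt .
$$
Hence every weighted column of $U$ is dominated by its diagonal entry:
\begin{equation}\label{dominant}
\sum_{n<j}\pi_nU_{nj}^2\leq(50b)^{-2}\pi_jd_j .
\end{equation}
Take $2L$ consecutive windows of $(b+1)k$ indices each inside $\{1,\dots,M'\}$. The weight $\pi_n$ more than doubles in at most $6\gamma\log_2M\leq L$ of them. Keep $L$ of the others, and number them $l=1,\dots,L$ from left to right. If $\bar\pi_l$ is the first weight in window $l$, then $\bar\pi_l\leq\pi_n\leq2\bar\pi_l$ throughout that window. Split window $l$ into groups $(l,a)$, $a=1,\dots,k$, each with one \emph{head} and $b$ \emph{members}.

\smallskip
\noindent\emph{Step 2: the matrix $A$.} Write $U_n$ for row $n$ of $U$. For the group $(l,a)$, let $H_{l,a}$ be the row of its head, and let $V_{l,a}=b^{-1/2}\sum_jU_j$, summed over its members. For $l<L$, put
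$$
V'_{l,a}=\cos\theta\,V_{l,a}+\sin\theta\,H_{l+1,a},\qquad
H'_{l+1,a}=-\sin\theta\,V_{l,a}+\cos\theta\,H_{l+1,a},
$$
where $\theta=\theta_{l,a}$ satisfies $\sin^2\theta=\bar\pi_l/\bar\pi_{l+1}$. Choose the sign of $\theta$ so that the two terms of $V'_{l,a}$ do not cancel in the column of the head $j$ of $(l+1,a)$. Then
\begin{equation}\label{link}
(V'_{l,a})_j^2\geq d_j\,\bar\pi_l/\bar\pi_{l+1}.
\end{equation}
The rows $H_{1,a}$ and $V_{L,a}$ have not yet been used. By (\ref{generic}), there is a unit vector $q\in\mathbb R^k$ such that $\bar H=\sum_aq_aH_{1,a}$ has $\bar H_j^2\geq M^{-4}d_j$ for every head $j$ of window 1. Put $\bar V=k^{-1/2}\sum_aV_{L,a}$ and $\phi=\arcsin M^{-4\gamma}$, and define
\begin{align*}
V'_{L,a}&=V_{L,a}+k^{-1/2}\big[(\cos\phi-1)\bar V+\sin\phi\,\bar H\big],\\
H'_{1,a}&=H_{1,a}+q_a\big[(\cos\phi-1)\bar H-\sin\phi\,\bar V\big].
\end{align*}
This is one plane rotation through the angle $\phi$. So the whole list of rows $(V',H')$ is an orthogonal transform of the list $(V,H)$. Define the rows of $A$ by
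$$
A_n=\begin{cases}
V'_{l,a}&\text{if $n$ is the head of }(l,a),\\
U_n+b^{-1/2}(H'_{l,a}-V_{l,a})&\text{if $n$ is a member of }(l,a),\\
U_n&\text{otherwise.}
\end{cases}
$$
Within a group, the $b$ rows $U_n-b^{-1/2}V$ sum to zero. The members therefore contribute $\sum_nU_n^TU_n-V^TV+H'^TH'$ to $A^TA$. It follows that $A^TA=U^TU=J$.

Let $X$ be the set of heads of window $L$. Let $Y$ be the set of columns $j$ that precede window $L$ and have $\bar H_j\neq0$. The rows $V_{L,a}$ vanish before window $L$, so $A_{nj}=k^{-1/2}\sin\phi\,\bar H_j$ on $X\times Y$. This proves (i).

\smallskip
\noindent\emph{Step 3: an upper bound on $F_A$.} Let $l(n)$ count the kept windows that start at or before $n$. Put $r_n=\Theta^{l(n)}\pi_n$. Put $r'_n=\Theta r_n$ for heads and $r'_n=r_n$ for all other indices. For a matrix $Z$, define its $j$-th \emph{weighted column} to be the vector with entries $Z_{nj}\sqrt{r'_n/(r_jd_j)}$.

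Let $GU$ be the matrix that Step 2 produces when $\phi$ is replaced by $0$, and let $\widetilde G_{nj}=G_{nj}\sqrt{r'_n/r_j}$. Write $e_j$ for the coordinate vectors. The columns of $\widetilde G$ are as follows.
\begin{itemize}
\item If $j$ belongs to no group, then $\widetilde Ge_j=e_j$.
\item If $j$ is a member of $(l,a)$, then $\widetilde Ge_j-e_j$ is supported on the members of $(l,a)$, the head of $(l,a)$, and the members of $(l+1,a)$. These three parts have squared norms at most $2/b$, $2\Theta/b$ and $2\Theta/b$. So $\|\widetilde Ge_j-e_j\|\leq0.1$.
\item If $j$ is the head of $(l,a)$, then $\widetilde Ge_j$ is supported on the members of $(l,a)$ and the head of $(l-1,a)$. These parts have squared norms at most $2$ and $1$. So $\|\widetilde Ge_j\|\leq2$.
\end{itemize}
Each row and column of $\widetilde G$ has at most $2b+1$ nonzero entries, of modulus at most $2$. Hence $\|\widetilde G\|\leq5b$. Because $l(n)$ is nondecreasing, (\ref{dominant}) also holds with $r$ in place of $\pi$. So the $j$-th weighted column of $GU$ is $\widetilde G(e_j+z_j)$ with $\|z_j\|\leq1/(50b)$, and it lies within $0.1$ of $\widetilde Ge_j$.

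Let $\widehat A$ be $A$ with the block $X\times Y$ divided by $\Theta^{L/2}$. The matrix $GU$ vanishes on this block. Each column of $A-GU$ has norm at most $\phi\leq2M^{-4\gamma}$. The nonzero entries of $A-GU$ lie in the member rows of window 1 and in the rows $X$. At these entries, $r'_n/(r_jd_j)$ is at most $\Theta M^{6\gamma}$ outside the block and at most $\Theta^{L+1}M^{6\gamma}$ inside it. Thus the weighted columns of $\widehat A-GU$ have norm at most $2\sqrt\Theta M^{-\gamma}\leq0.1$.

We conclude that the $j$-th weighted column of $\widehat A$ has norm at most $3$ if $j$ is a head. Otherwise it lies within $0.3$ of $e_j$, so its squared diagonal entry exceeds the sum of its other squared entries.

Let $\xi$ be doubly stochastic, with weight $m$ on $X\times Y$. Apply Proposition \ref{limit}(b) to each column of $\xi$, with $y_n=r'_n\widehat A_{nj}^2$, and subtract $\sum_n\log r'_n$. Since $F_A(\xi)=F_{\widehat A}(\xi)+mL\log\Theta$, we obtain
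\begin{equation}\label{Fupper}
F_A(\xi)\leq\Gamma-kL\log(\Theta/9)+mL\log\Theta,
\qquad\Gamma=\sum_{j\text{ not a head}}\log A_{jj}^2+\sum_{j\text{ a head}}\log d_j .
\end{equation}

\smallskip
\noindent\emph{Step 4: a competing permutation.} Match every column that is not a head to the row with the same index. For $l<L$, match the head column of $(l+1,a)$ to the head row of $(l,a)$. Match the head column $j$ of $(1,a)$ to the head row of $(L,a)$, where the squared entry is at least $M^{-8\gamma-5}d_j$. Along each chain, the ratios in (\ref{link}) multiply to $\bar\pi_1/\bar\pi_L\geq M^{-6\gamma}$. So this permutation matrix $\xi'$ satisfies
$$
F_A(\xi')\geq\Gamma-k(14\gamma+5)\log M\geq\Gamma-kL .
$$
If $\xi$ is a maximizer, comparison with (\ref{Fupper}) gives $m\geq k(\log9-1)/\log81\geq k/4$. This proves (ii). \QEDA

A damped update $(1-\alpha)I-\alpha Q$ with $\alpha\in(0,1]$ can converge only if $\alpha<2/(1+\rho(Q))$. So for any $J$, a damping factor that works for all its factorizations must be $O(\log M/M)$. The next corollary shows that the whole range of behavior is reached by rotating the observations. Such a rotation preserves the prior, the noise distribution, the posterior and the singular values of $A$.

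\begin{corollary}\label{rotate}
Let $M\geq3$, $J\succ0$ and $0<\delta<1$. There is a square factorization $(A,I,W)$ of $J$ such that, as $O$ ranges over the orthogonal matrices, the spectral radius for $(OA,I,W)$ takes every value between $\delta$ and $\max\{1,cM/\log M\}$. Convergent and divergent factorizations both occur with all entries of $OA$ nonzero, and hence on the same factor graph.
\end{corollary}

\noindent Proof: Give $J$ unit diagonal, and use the same small $\omega$ in Theorems \ref{both} and \ref{lower}. The resulting matrices all have Gram matrix $J-\omega I$, so they differ by orthogonal factors. Changing the sign of a row does not affect $\rho(Q)$, so these factors can be taken in the connected group $SO(M)$.

Write (\ref{cavity}) for all $M^2$ pairs, allowing zero coefficients. This only adds zero rows to $B$, and does not change $\rho(B)$. The positive solution is unique and stays in a compact set of positive vectors, so it depends continuously on $O$. By P \ref{basic}.2, so does $\rho(Q)$. The first claim follows from connectedness. The second follows because the matrices $O$ for which $OA$ has no zero entry are dense. \QEDA

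\subsection{Upper Bound for Well-Conditioned Distributions}

We now show that the logarithm in Theorem \ref{lower} cannot be removed. The matrix $S$ is obtained from $A$ by multiplying each entry by $(p_up_v)^{-1/2}$. A determinant inequality limits the weight that $\xi$ can put on entries where this multiplier is large.

\begin{theorem}\label{upper}
Let $J\succ0$ have unit diagonal and dimension $M\geq2$. Every factorization of $J$, with any number of observations, satisfies
$$
\sqrt{\rho(Q)}\leq\sqrt{\frac{12M-2\log\det J}{\log M}}+M^{1/4}\sqrt{\|J\|}+5M^{1/3}.
$$
In particular, if $J$ has condition number at most a fixed $\kappa$, then $\rho^*(J)\leq(12+2\log\kappa+o(1))M/\log M$.
\end{theorem}

\noindent Proof: Put $\hat p_u=p_u\sqrt{\varepsilon_u}\leq p_u$. The matrix $\left[\begin{smallmatrix}W^{-1}&A^T\\-A&I\end{smallmatrix}\right]$, indexed by nodes, has determinant $\det J$. Divide its row $u$ and its column $u$ by $\sqrt{\hat p_u}$, for every $u$. The diagonal entries become $s_u/\sqrt{\varepsilon_u}\leq1$. The squared entry on an edge $e=uv$ becomes $\xi_e(1-\xi_e)/\sqrt{\varepsilon_u\varepsilon_v}$. These squares sum to at most $2M$ over the light edges, by (\ref{lightsum}), and to at most $M$ over the heavy edges. Hadamard's inequality and $1+t\leq e^t$ give
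\begin{equation}\label{hadamard}
\log\det J-\sum_u\log\hat p_u\leq3M .
\end{equation}
By the definition of $s_u$,
\begin{equation}\label{split}
\sum_u\log\hat p_u=\sum_{e=uv}\xi_e\log(\hat p_u\hat p_v)+\sum_us_u\log\hat p_u .
\end{equation}

We bound the positive contributions to the right side. By P \ref{basic}.1, $\xi_e\hat p_u\hat p_v$ equals $A_e^2$ on a heavy edge and is at most $2A_e^2$ on a light edge. Hence, with $\log^+=\max\{\log,0\}$,
$$
\sum_e\xi_e\log^+(\hat p_u\hat p_v)\leq2\|A\|_F^2\leq2M .
$$
At a variable, $p_i\leq J_{ii}=1$, because $J^*_{f_n\to i}\leq A_{ni}^2$. At a factor, $s_u\log\hat p_u\leq s_u\log(1/s_u)\leq1-s_u$, and these terms sum to at most $\sum_e\xi_e\leq M$. Combining these bounds with (\ref{hadamard}) and (\ref{split}), we get
\begin{equation}\label{budget}
\sum_{e=uv}\xi_e\log^+\frac1{p_up_v}\leq\sum_{e=uv}\xi_e\log^+\frac1{\hat p_u\hat p_v}\leq6M-\log\det J .
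\end{equation}

Write $S_{ni}=A_{ni}e^{\alpha_{ni}}$, where $\alpha_{ni}=-\frac12\log p_{f_n}-\frac12\log p_i$. Put $a=\frac14\log M$ and $S'_{ni}=A_{ni}e^{a-|\alpha_{ni}-a|}$. The identity
$$
e^{-|t|}=\int_{\mathbb R}\frac{e^{\mathrm i\zeta t}}{\pi(1+\zeta^2)}\,d\zeta
$$
shows that $e^{-a}S'$ is an average of matrices $D_1AD_2$ with $D_1,D_2$ diagonal and unitary. Thus $\|S'\|\leq M^{1/4}\|A\|\leq M^{1/4}\sqrt{\|J\|}$.

The difference $S-S'$ vanishes where $\alpha_{ni}\leq a$. Elsewhere its entries have modulus at most $|S_{ni}|\leq\sqrt{\xi_{ni}}$. By (\ref{budget}),
$$
\|S-S'\|_F^2\leq\sum_{\alpha_{ni}>a}\xi_{ni}\leq\frac{6M-\log\det J}{2a}.
$$
The triangle inequality and Proposition \ref{proxy} give the stated bound. For the last claim, unit diagonal and condition number at most $\kappa$ imply $\|J\|\leq\kappa$ and $\det J\geq\kappa^{-M}$. \QEDA

Rescaling to unit diagonal at most squares the condition number. Theorems \ref{lower} and \ref{upper} therefore give $\rho^*(J)=\Theta(M/\log M)$ for all $J$ of bounded condition number, and the choice $J=I$ completes the proof of (\ref{main}).

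The conditioning assumption cannot be replaced by walk-summability. Let $M$ be even, and let $J$ be the direct sum of $M/2$ blocks $\left[\begin{smallmatrix}1&1-\eta\\1-\eta&1\end{smallmatrix}\right]$ with $\eta=M^{-6}/2$. This matrix is strictly diagonally dominant. It falls under Case 1 in the proof of Theorem \ref{lower}, where the block has weight at least $M/2$. Hence $\rho^*(J)=\Omega(M)$.

\section{Conclusions}

We have studied how far the condition $\rho(Q)<1$ of \cite{Du} can be freed from the choice of factorization. In dimension at least three, every nondegenerate Gaussian has both convergent and divergent linear-model factorizations, and they can share the prior, the noise covariance, the singular values and the factor graph. Every such Gaussian also has a factorization with spectral radius at least $cM/\log M$, and for well-conditioned Gaussians this order is the maximum. Two questions remain open: the best constants in (\ref{main}), and the range of $\rho(Q)$ when each observation must be supported on a clique of the graph of $J$.

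\end{document}
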